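\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{myassump}{Assumption}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Diag}{Diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\bth}{\boldsymbol{\theta}^{\ast}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bga}{\boldsymbol{\gamma}}
\newcommand{\bPsi}{\boldsymbol{\Psi}}
\newcommand{\bSig}{\boldsymbol{\Sigma}}
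\newcommand{\bPi}{\boldsymbol{\Pi}}

\title{Nonlinear consensus+innovations over heterogeneous heavy-tailed links:\\ An exact dichotomy for convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the nonlinear consensus+innovations estimator of Vukovic, Jakovetic, Bajovic and Kar when the symmetric link noise may have a different law on each arc and coordinate. Their paper asserts that almost sure convergence extends to this setting. We show that it does not, and we determine exactly the sets of regression vectors for which it does. Suppose that, after rescaling the coordinates, every sensor measures one coordinate, or the sum or difference of two. Then the estimator converges almost surely on every connected observable network. With suitable step sizes it is also asymptotically normal, with mean squared error $O(1/t)$. For every other spanning set, every admissible choice of nonlinearities and gains, and every $\epsilon>0$, we build a network from that set, with repetitions, on which the probability of converging to the true parameter is zero. Its link noise densities are all within a factor $1\pm\epsilon$ of a prescribed smooth positive density. For a fixed design and a fixed finite set of regression vectors, a mismatch of order one over the number of links is always tolerated, and an example shows that this order is optimal. In dimension two, no nondegenerate bounded odd nonlinearity at the receiver prevents failure. A shared random rotation at the transmitters prevents it in every dimension.
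\end{abstract}

\section{Introduction}
A network of agents wishes to learn a static vector $\bth\in\R^M$ from noisy linear measurements, and the agents can communicate only over noisy links. Consensus+innovations estimators~\cite{KMR} do this recursively. At each step, an agent moves its estimate toward those of its neighbors and toward agreement with its newest measurement.

If the noises have infinite variance, the linear recursion has infinite mean squared error (MSE). Reference~\cite{JVBSK} therefore inserts a nonlinearity into the consensus term. Vukovic, Jakovetic, Bajovic and Kar~\cite{VJBK} insert bounded nonlinearities into both terms and allow the sensing and link noises to be correlated. They prove almost sure (a.s.) convergence and asymptotic normality. For step sizes of order $t^{-\delta}$, $\delta\in(1/2,1)$, they also prove an MSE rate $O(t^{-\hat\delta})$ with $\hat\delta<2\delta-1$. Reference~\cite{BJKV} studies how the asymptotic variance depends on the topology. For centralized nonlinear stochastic gradient descent, \cite{Armacki} obtains MSE rates arbitrarily close to $1/t$.

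The main theorems of~\cite{VJBK,BJKV} assume that the link noise has the same law on every arc and coordinate. Interference, which motivates the heavy-tailed model, varies between receivers and between frequency bands, so it matters whether this assumption can be dropped. Remark~2 and Appendix~C of~\cite{VJBK} assert that it can, for both a.s.\ convergence and asymptotic normality. However, the mean output of a nonlinearity depends on the law of the noise that enters it~\cite{PT}. Unequal noises thus act as unequal \emph{gains}, an effect that is absent from the linear estimator. The Lyapunov argument of~\cite{VJBK} pairs the two directions of each link, and it needs their gains to agree.

This leaves three questions. 1) For which sensing models is the extension true? 2) Where it is false, how much heterogeneity can be tolerated? 3) Can a different nonlinearity repair the estimator?

\textbf{Contributions}. Theorem~\ref{th:main} answers the first question. Call a set of regression vectors \emph{balanced} if, in suitable units, each of them measures a coordinate or the sum or difference of two coordinates. For balanced sets, all three guarantees of~\cite{VJBK} hold on every connected observable network, under heterogeneous and arbitrarily correlated symmetric noises, with MSE exponent $\delta$. For every other spanning set and every fixed design, arbitrarily small differences between the link densities make convergence a null event on some network. The counterexamples can be chosen to satisfy all hypotheses of~\cite[Appendix~C]{VJBK}. They do not affect the theorems of~\cite{VJBK} for identical links.

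Failure does not need a special topology. If $M\ge3$ and the regression vectors have no zero entries, suitable noise scales cause it on every connected graph (Theorem~\ref{th:every}). For a fixed design and a fixed finite set of regression vectors, a relative mismatch of order $1/|E|$ is harmless, where $|E|$ is the number of links. For a particular set of three vectors, this order is sharp (Theorem~\ref{th:tol}). Finally, already for $M=2$, every nondegenerate bounded odd map at the receiver admits a counterexample (Theorem~\ref{th:joint}). Rotating the messages by a shared random matrix restores all three guarantees for all regression vectors (Theorem~\ref{th:rot}).

Several ingredients have precedents. Constant-step consensus strategies can be unstable even when every agent is stable~\cite{TuSayed}. That is a step-size effect, whereas our step sizes vanish. Our mechanism is closer to the instabilities caused by transporting chemical species at different velocities~\cite{RM}. A dichotomy between a weighted maximum norm and a divergent loop recalls the theory of chaotic relaxation~\cite{CM}. The Lyapunov function below adapts the sorted sums of Hendrickx and Tsitsiklis~\cite{HT}, with absolute values as in signed consensus~\cite{Altafini}. Shared random rotations are used for quantization in~\cite{Suresh}.

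\textbf{Paper organization}. Sections~\ref{s:model} and~\ref{s:alg} describe the model and the algorithms. Section~\ref{s:results} states and proves the theorems. Section~\ref{s:ex} gives two examples, and Section~\ref{s:concl} concludes. The Appendix contains the stochastic approximation arguments.

\textbf{Notation}. Vectors and matrices are boldface, $\|\cdot\|$ is the Euclidean or spectral norm, and $e_{i\ell}$ is entry $\ell$ of $\be_i$. The matrix with columns $\bu,\bv$ is $[\bu,\bv]$. A matrix is Hurwitz if all its eigenvalues have negative real part. The positive constants $c,C$ may change from line to line.

\section{Problem model and basic assumptions}\label{s:model}
There are $N\ge2$ agents. At time $t=0,1,\dots$, agent $i$ observes
\[
z_i^t=\bh_i^\top\bth+n_i^t .
\]
The agents form a graph with link set $E$, neighborhoods $\Omega_i$ and Laplacian $\mathbf{L}$. Each link $\{i,j\}$ consists of two arcs. The noise in the message that $i$ receives from $j$ is $\bxi_{ij}^t\in\R^M$.

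\begin{myassump}\label{a:net}\textbf{Network and observability:}
The graph is undirected, simple and connected. The vectors $\bh_i$ are nonzero and span $\R^M$.
\end{myassump}

\begin{myassump}\label{a:noise}\textbf{Noises:}
The collection of all noises at time $t$ is i.i.d.\ in $t$. The scalar noises $n_i^t$ and $[\bxi_{ij}^t]_\ell$ have even densities $p_i$ and $p_{ij\ell}$.
\end{myassump}

No moments are required, and the noises at a given time may be arbitrarily dependent. For $\cH\subset\R^M\setminus\{\bzero\}$, a \emph{network over $\cH$} is one that satisfies Assumption~\ref{a:net} with every $\bh_i\in\cH$. Repetitions are allowed.

\begin{definition}
The set $\cH$ is \emph{balanced} if every $\bh\in\cH$ has at most two nonzero entries, and there are $d_1,\dots,d_M>0$ such that $d_k|h_k|=d_\ell|h_\ell|$ whenever $\bh\in\cH$ and $h_kh_\ell\ne0$.
\end{definition}

In the coordinates $\theta_\ell/d_\ell$, such a sensor measures a multiple of one coordinate, of a sum of two, or of a difference of two. For $M=1$, every set is balanced.

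\section{Algorithms}\label{s:alg}
Let $\alpha_t=a/(t+1)^\delta$, with $a>0$ and $\delta\in(1/2,1]$. The estimator of~\cite[Appendix~C]{VJBK} starts from a deterministic state and runs
\begin{equation}\label{eq:alg}
\bx_i^{t+1}=\bx_i^t-\alpha_t\Big(\beta\sum_{j\in\Omega_i}\bPsi_{ij}(\bx_i^t-\bx_j^t+\bxi_{ij}^t)-\bh_i\Psi_i(z_i^t-\bh_i^\top\bx_i^t)\Big).
\end{equation}
Here $\beta>0$ is the ratio written $b/a$ in~\cite{VJBK}, and $\bPsi_{ij}$ applies a scalar function $\Psi_{ij\ell}$ to coordinate $\ell$. If a scalar nonlinearity $\Psi$ receives noise with density $p$, its mean response is
\begin{equation}\label{eq:phi}
\varphi(u)=\int\Psi(u+v)p(v)\,dv .
\end{equation}
This defines $\varphi_i$ and $\varphi_{ij\ell}$.

\begin{myassump}\label{a:psi}\textbf{Nonlinearities:}
Every scalar nonlinearity is odd, nondecreasing, bounded, and positive on $(0,\infty)$. Every mean response has a finite positive derivative at zero.
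\end{myassump}

Assumptions~\ref{a:net}--\ref{a:psi} are in force throughout, except that Theorem~\ref{th:joint} allows a more general link nonlinearity. We also consider a \emph{rotated estimator}. Let $\bQ^t$ be i.i.d.\ Haar-distributed orthogonal matrices, independent of the noises and known to all agents. Agent $j$ transmits $\bQ^t\bx_j^t$, and the summand in~\eqref{eq:alg} is replaced by
\begin{equation}\label{eq:rot}
(\bQ^t)^\top\bPsi_{ij}\big(\bQ^t(\bx_i^t-\bx_j^t)+\bxi_{ij}^t\big).
\end{equation}

Let $\be^t\in\R^{MN}$ stack the errors $\be_i^t=\bx_i^t-\bth$. In the next definition, $\beta$ is fixed.

\begin{definition}
An estimator is \emph{reliable} if there is $a_0$ such that, from every initial state:
\begin{enumerate}
\item $\be^t\to\bzero$ a.s., for all $a$ and $\delta$;
\item $\E\|\be^t\|^2=O(t^{-\delta})$ if $\delta<1$, or if $\delta=1$ and $a>a_0$;
\item $\sqrt t\,\be^t$ converges in law to a centered Gaussian vector if $\delta=1$ and $a>a_0$.
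\end{enumerate}
It \emph{fails} if $\mathbb{P}(\be^t\to\bzero)=0$ for every initial state and all $a$ and $\delta$.
\end{definition}

A density is \emph{regular} if it is even, positive and smooth, and all its derivatives are integrable. Student and symmetric stable densities are regular. For a regular density, $\varphi$ is smooth and $\varphi'(0)=\int p\,d\Psi>0$, where $d\Psi$ is the finite Stieltjes measure of $\Psi$.

A \emph{nominal design} consists of $\beta$, two nonlinearities $\Psi_{\rm o},\Psi_{\rm c}$, and two regular densities $p_{\rm o},p_{\rm c}$. Its mean responses are $\varphi_{\rm o},\varphi_{\rm c}$. In an \emph{$\epsilon$-perturbation} of the design, every sensor has $\Psi_i=\Psi_{\rm o}$ and $p_i=p_{\rm o}$, every link uses $\Psi_{\rm c}$, and the link densities are regular and satisfy
\[
|p_{ij\ell}(u)/p_{\rm c}(u)-1|\le\epsilon\qquad\text{for all }u .
\]
Thus only the link noise is perturbed, and the agents run the homogeneous algorithm of~\cite{VJBK}.

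\section{Theoretical results}\label{s:results}
Subsection~\ref{ss:setup} gives criteria for reliability and failure. Subsection~\ref{ss:main} proves the dichotomy. The remaining subsections treat arbitrary graphs, the tolerable mismatch, and possible repairs.

\subsection{Setting up analysis}\label{ss:setup}
By symmetry, \eqref{eq:phi} can be written as
\begin{equation}\label{eq:sym}
\varphi(u)=\tfrac12\int[\Psi(v+u)-\Psi(v-u)]\,p(v)\,dv .
\end{equation}
Hence $\varphi$ is odd, nondecreasing and bounded. It is uniformly continuous, because translation of $p$ is continuous in $L^1$. Assumption~\ref{a:psi} now gives
\begin{equation}\label{eq:sector}
\frac{c}{1+|u|}\le\frac{\varphi(u)}{u}\le\frac{C}{1+|u|},\qquad u\ne0 .
\end{equation}
Recursion~\eqref{eq:alg} takes the form $\be^{t+1}=\be^t+\alpha_t(\br(\be^t)+\bga^t)$, where the $\bga^t$ are bounded martingale differences and
\[
r_{i\ell}(\be)=-\beta\sum_{j\in\Omega_i}\varphi_{ij\ell}(e_{i\ell}-e_{j\ell})-h_{i\ell}\,\varphi_i(\bh_i^\top\be_i).
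\]
Let $\bSig(\be)$ be the covariance of $\bga^t$ given $\be^t=\be$. It is continuous by bounded convergence, since each nonlinearity has countably many jumps and each scalar noise has a density. The Jacobian of $\br$ at zero is $-\bA$, where
\begin{equation}\label{eq:A}
(\bA\be)_{i\ell}=\sum_{j\in\Omega_i}w_{ij\ell}(e_{i\ell}-e_{j\ell})+\kappa_ih_{i\ell}\,\bh_i^\top\be_i,
\qquad w_{ij\ell}=\beta\varphi_{ij\ell}'(0),\quad\kappa_i=\varphi_i'(0).
\end{equation}
We call $w_{ij\ell}$ the link weights and $\kappa_i$ the sensing weights. In intermediate constructions, we use~\eqref{eq:A} with arbitrary nonnegative weights. The weights of a nominal design are denoted by $w_0$ and $\kappa_0$.

\begin{lemma}\label{l:rel}
Suppose that some norm $V$ on $\R^{MN}$ satisfies
\begin{equation}\label{eq:drift}
\langle\nabla V(\be),\br(\be)\rangle\le-c\min\{\|\be\|,1\}\qquad\text{for almost every }\be .
\end{equation}
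Then the estimator is reliable. The same holds for the rotated estimator, with its own mean field $\br$.
\end{lemma}
The proof is in Appendix~B.

\begin{lemma}\label{l:fail}
Suppose that $\br$ is smooth and $\bSig(\bzero)\succ0$. This holds if the scalar noises are mutually independent and have regular densities. If $\bA$ has a negative eigenvalue, and in particular if $\det\bA<0$, then the estimator fails.
\end{lemma}
\begin{proof}
With independent regular noises, each entry $\gamma^t_{i\ell}$ contains a nondegenerate link term that appears in no other entry and is independent of all other terms. Hence $\bSig(\bzero)\succ0$. For $\be^t$ near zero and every unit vector $\bv$, the variable $X=\bv^\top\bga^t$ is conditionally centered, with $|X|\le C$ and $\E X^2\ge c$. Therefore $\E X_+=\frac12\E|X|\ge c/(2C)$, and Pemantle's theorem (Appendix~A) applies.
\end{proof}

\begin{lemma}\label{l:real}
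For every nominal design there is $\chi>0$, independent of $\beta$, with the following property. If $\epsilon\in(0,1)$, any link weights with $|w_{ij\ell}/w_0-1|\le\chi\epsilon$ are the weights of an $\epsilon$-perturbation.
\end{lemma}
\begin{proof}
Let $\phi_1$ be an even, smooth, compactly supported density that is positive near zero. Put $\phi=\phi_1-s^{-1}\phi_1(\cdot/s)$. Then $\int\phi=0$, and $\int\phi\,d\Psi_{\rm c}>0$ for large $s$. Fix such an $s$ and rescale $\phi$ so that $|\phi|\le p_{\rm c}$. For $|\eta|\le\epsilon$, the density $p_{\rm c}+\eta\phi$ has weight $w_0(1+\chi\eta)$, where $\chi=\int\phi\,d\Psi_{\rm c}/\int p_{\rm c}\,d\Psi_{\rm c}$.
\end{proof}

\subsection{The dichotomy}\label{ss:main}
\begin{theorem}[Dichotomy]\label{th:main}
Let $\cH\subset\R^M\setminus\{\bzero\}$ span $\R^M$.
\begin{enumerate}
\item[(a)] If $\cH$ is balanced, then~\eqref{eq:alg} is reliable on every network over $\cH$, for every $\beta$ and all noises and nonlinearities that satisfy Assumptions~\ref{a:noise} and~\ref{a:psi}.
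\item[(b)] If $\cH$ is not balanced, then for every nominal design and every $\epsilon\in(0,1)$ there are a network over $\cH$ and an $\epsilon$-perturbation, with mutually independent scalar noises, for which~\eqref{eq:alg} fails.
\end{enumerate}
\end{theorem}

There is no intermediate case. Uniformly over networks, a sensing model tolerates either all heterogeneity or none.

\textbf{Setting up the proof.} For part (a), we construct a norm that gives much more weight to larger errors. For part (b), we first use one-way links to build a loop that amplifies errors. We then reproduce that loop with nearly identical links and identical sensors.

\begin{lemma}\label{l:sorted}
Let $\by=(\by_1,\dots,\by_n)$ have blocks of equal dimension. Let the vector field $\mathbf{f}(\by)$ be a finite sum of terms of two types, each with a residual $\rho$.
\begin{itemize}
\item A pair term has $\rho=\by_u-\sigma\by_v$, with $u\ne v$ and $\sigma=\pm1$. It adds $-g(\by_u-\sigma\by_v)$ to block $u$ and $-g'(\by_v-\sigma\by_u)$ to block $v$.
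\item A single term has $\rho=\bh^\top\by_u$. It adds $-g\rho\,\bh$ to block $u$.
\end{itemize}
The scalars $g,g'$ may depend on $\by$, but $(1+\|\rho\|)g$ and $(1+\|\rho\|)g'$ lie in a fixed interval $[1/K,K]$. Suppose that the residuals vanish simultaneously only at $\by=\bzero$. Then some norm satisfies~\eqref{eq:drift} for $\mathbf{f}$.
\end{lemma}
\begin{proof}
Put $\lambda=1/(2K^2)$ and
\[
V(\by)=\max_{\pi}\sum_{m=1}^n\lambda^m\|\by_{\pi(m)}\|,
\]
where $\pi$ ranges over permutations. This is a norm, and the maximum is attained by sorting the blocks in decreasing order of length. For almost every $\by$, the lengths are distinct and nonzero. Block $u$ of $\nabla V$ is then $\lambda_u\by_u/\|\by_u\|$, where $\lambda_u=\lambda^m$ if $u$ has rank $m$.

Consider a pair term. By symmetry, assume $\|\by_u\|>\|\by_v\|$, so that $\lambda_vg'\le\lambda_ug/2$. Let $\omega$ be the cosine of the angle between $\by_u$ and $\sigma\by_v$, and put $D=\|\by_u\|-\omega\|\by_v\|>0$. Then $\omega\|\by_u\|-\|\by_v\|\le D$ and $2\|\by_u\|D\ge\|\rho\|^2$. The contribution of the term to $\langle\nabla V,\mathbf{f}\rangle$ is
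\[
-\lambda_ugD+\lambda_vg'\big(\omega\|\by_u\|-\|\by_v\|\big)\le-\tfrac12\lambda_ugD\le-\frac{\lambda^n}{4K\|\by\|}\cdot\frac{\|\rho\|^2}{1+\|\rho\|}.
\]
A single term contributes $-\lambda_ug\rho^2/\|\by_u\|$, which satisfies the same final bound. The largest residual has size at least $c\|\by\|$, and the claim follows.
\end{proof}

\begin{lemma}\label{l:gadget}
If $\cH$ spans $\R^M$ and is not balanced, then some network over $\cH$ admits positive weights with $\det\bA<0$.
\end{lemma}
\begin{proof}
We use a complete graph and nonnegative weights. By continuity, the zero weights can be made positive afterwards. All weights not mentioned below are zero.

Take $M$ \emph{anchor} agents with linearly independent regression vectors, unit sensing weights, and unit weights on the arcs between them. Their diagonal block of $\bA$ is symmetric and positive definite, and their rows involve no other agent.

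Every other agent $i$ is a \emph{gate}. It has $\kappa_i=1$ and an \emph{output} coordinate $\ell$ with $h_{i\ell}\ne0$. For each $k\ne\ell$, it listens to one agent $j=j(i,k)$, meaning that $w_{ijk}=1$. Unless specified, this agent is an anchor. For each $k\ne\ell$, subtract $h_{ik}/h_{i\ell}$ times row $(i,\ell)$ from row $(i,k)$. Then divide row $(i,\ell)$ by $h_{i\ell}^2$. These operations preserve the sign of the determinant, and the rows become
\[
e_{ik}-e_{j(i,k),k}\quad(k\ne\ell),\qquad e_{i\ell}+\sum_{k\ne\ell}\frac{h_{ik}}{h_{i\ell}}e_{ik}.
\]
So $\det\bA$ has the sign of $\det(\bI-\mathbf{G})$, where $\mathbf{G}$ is the weighted adjacency matrix of a digraph on the gate variables. There is an edge $(j(i,k),k)\to(i,k)$ of gain $1$ when $j(i,k)$ is a gate, and an edge $(i,k)\to(i,\ell)$ of gain $-h_{ik}/h_{i\ell}$. If all cycles share a vertex, the permutation expansion shows that $\det(\bI-\mathbf{G})$ is one minus the sum of the cycle gains.

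\emph{Case 1: some $\bh\in\cH$ has three nonzero entries}, say $h_1,h_2,h_3$. Use three gates with regression vector $\bh$, where gate $\ell$ has output $\ell$. Gates 2 and 3 listen to gate 1 on coordinate 1. For $k=2,3$, gate 1 listens to gate $k$ on coordinate $k$. The only cycles are
\[
(1,1)\to(k,1)\to(k,k)\to(1,k)\to(1,1),\qquad k=2,3.
\]
Each has gain $(-h_1/h_k)(-h_k/h_1)=1$, so $\det(\bI-\mathbf{G})=-1$.

\emph{Case 2: every $\bh\in\cH$ has at most two nonzero entries.} Form a multigraph on $\{1,\dots,M\}$ with one edge for each $\bh$ whose support is a pair $\{k,\ell\}$. Traversing this edge from $k$ to $\ell$ has gain $-h_k/h_\ell$. If every closed walk had absolute gain one, the absolute gains of walks from a root in each component would define numbers $d_\ell$ that make $\cH$ balanced. Hence some closed walk has absolute gain different from one. Reversing it if necessary and traversing it twice, we obtain a closed walk of gain $\Gamma>1$.

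Use one gate for each step $k\to\ell$ of this walk, with the corresponding regression vector and output $\ell$. On coordinate $k$, it listens to the gate of the cyclically preceding step. The digraph has exactly one cycle, and $\det(\bI-\mathbf{G})=1-\Gamma<0$.
\end{proof}

The next lemma shows that a long path of almost identical links can imitate an arbitrary link.

\begin{lemma}\label{l:relay}
Fix a coordinate $\ell$ and omit it from the notation. Let agents $0,1,\dots,n$, $n\ge2$, form a path with positive link weights. Suppose that each interior agent $m$ has no other neighbors and satisfies $\kappa_mh_{m\ell}=0$.
\begin{enumerate}
\item[(a)] Eliminating $e_1,\dots,e_{n-1}$ by a Schur complement preserves the sign of $\det\bA$. It replaces the path by direct weights $\bar w_{0n},\bar w_{n0}>0$, with $\bar w_{n0}/\bar w_{0n}=\prod_{m=1}^nw_{m,m-1}/w_{m-1,m}$.
\item[(b)] Any prescribed $\bar w_{0n},\bar w_{n0}>0$ arise from path weights that are uniformly $n(1+o(1))$ as $n\to\infty$.
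\end{enumerate}
\end{lemma}
\begin{proof}
The eliminated block has positive diagonal and is irreducibly diagonally dominant, so its determinant is positive. Put $F_m=w_{m,m+1}(e_m-e_{m+1})$ for $m<n$, and $F_n=w_{n,n-1}(e_{n-1}-e_n)$. When the interior rows vanish,
\[
F_m=\frac{w_{m,m-1}}{w_{m-1,m}}F_{m-1},\qquad1\le m\le n.
\]
Thus every $F_m$ is a fixed positive multiple of $F_0$, and so is $e_0-e_n=\sum_{m<n}F_m/w_{m,m+1}$. The path contributes $F_0$ and $-F_n$ to the two end rows. This proves (a).

For (b), choose a continuous $f:[0,1]\to(0,\infty)$ with $f(0)=\bar w_{0n}$, $f(1)=\bar w_{n0}$ and $\int_0^1f=1$. Set
\[
I_m=\int_{(m-1)/n}^{m/n}f,\qquad w_{m-1,m}=\frac{f((m-1)/n)}{I_m},\qquad w_{m,m-1}=\frac{f(m/n)}{I_m}.
\]
These weights are $n(1+o(1))$ by uniform continuity. The interior equations are solved by $e_{m-1}-e_m=I_m(e_0-e_n)$, and then $F_m=f(m/n)(e_0-e_n)$, as required.
\end{proof}

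\begin{proof}[Proof of Theorem~\ref{th:main}]
(a) Use the scalar blocks $y_{i\ell}=e_{i\ell}/d_\ell$. By~\eqref{eq:sector}, each link and coordinate gives a pair term with $\sigma=1$, and a sensor with one nonzero entry gives a single term. If $\bh_i$ has support $\{k,\ell\}$, put $\sigma=-\sign(h_{ik}h_{i\ell})$. Since $\cH$ is balanced,
\[
\bh_i^\top\be_i=h_{ik}d_k(y_{ik}-\sigma y_{i\ell})=h_{i\ell}d_\ell(y_{i\ell}-\sigma y_{ik}).
\]
The sensor therefore adds $-(|h_{ik}|/d_k)\,\varphi_i\big(|h_{ik}|d_k(y_{ik}-\sigma y_{i\ell})\big)$ to block $(i,k)$, and the symmetric expression to block $(i,\ell)$. This is a pair term. By Assumption~\ref{a:net}, all residuals vanish only at zero. Lemma~\ref{l:sorted} gives a norm of $\by$, which is also a norm of $\be$, and Lemma~\ref{l:rel} applies.

(b) We modify the network of Lemma~\ref{l:gadget} in three steps.

\emph{Step 1: nearly equal link weights.} Replace every link by a path of $n$ links. The new agents have any regression vector from $\cH$ and sensing weight zero. Apply Lemma~\ref{l:relay} to every path and coordinate. The old weights are reproduced by path weights $n(1+o(1))$, and the determinant stays negative. Fix a large $n$ and multiply all link and sensing weights by $w_0/n$. We obtain a matrix $\bA_1$ with $\det\bA_1<0$, link weights satisfying $|w_{ij\ell}/w_0-1|\le\chi\epsilon$, and some sensing weights $\kappa_i\ge0$.

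\emph{Step 2: equal sensing weights.} Let $q$ be a large integer. Attach $\lfloor q\kappa_i/\kappa_0\rfloor$ leaves to agent $i$, each with regression vector $\bh_i$ and with all link weights $w_0$. Then reset the sensing weight of every agent to $\kappa_0/q$, and call the resulting matrix $\bA_2$. A leaf has diagonal block $\mathbf{B}=w_0\bI+(\kappa_0/q)\bh_i\bh_i^\top\succ0$. After elimination, its total contribution to the block of agent $i$ is
\[
w_0\bI-w_0^2\mathbf{B}^{-1}=\frac{w_0\kappa_0}{qw_0+\kappa_0\|\bh_i\|^2}\,\bh_i\bh_i^\top .
\]
Hence the Schur complement obtained by eliminating all leaves tends to $\bA_1$ as $q\to\infty$. Fix $q$ with $\det\bA_2<0$.

\emph{Step 3: the nominal sensing weight.} Replace each agent by $q$ copies, and each link by the complete bipartite graph between the copies of its endpoints. Copies inherit regression vectors and link weights, and they all have sensing weight $\kappa_0$. This is a network over $\cH$. On vectors that are constant across copies, its matrix acts as $q\bA_2$, so it has a negative eigenvalue.

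Lemma~\ref{l:real} realizes these weights by an $\epsilon$-perturbation. Take the scalar noises independent and apply Lemma~\ref{l:fail}.
\end{proof}

\subsection{Failure on every graph}
Theorem~\ref{th:main}(b) chooses the network. If the noise scales may differ substantially, failure is possible on any given graph and for almost all regression vectors.

\begin{theorem}[Arbitrary graphs]\label{th:every}
Let $M\ge3$. Take any network that satisfies Assumption~\ref{a:net} and whose regression vectors have no zero entries, and any nominal design with independent scalar noises. There are positive numbers $s_0$ and $s_{i\ell}$ such that~\eqref{eq:alg} fails when every $n_i^t$ is multiplied by $s_0$ and every $[\bxi_{ij}^t]_\ell$ by $s_{i\ell}$.
\end{theorem}
\begin{proof}
Choose $M$ linearly independent regression vectors. The expansion of their determinant has terms of both signs, a classical observation from the theory of sign-solvability~\cite{BS}. Indeed, consider the six permutations that fix all indices above 3. The product of the three even terms is nonzero and is the negative of the product of the three odd terms. We can therefore label the agents so that
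\[
h_{11}h_{22}\cdots h_{MM}\det[\bh_1,\dots,\bh_M]<0 .
\]
Put $\bPi_i=\Diag(\pi_{i1},\dots,\pi_{iM})$ and $\mathbf{R}=\sum_i\bPi_i\bh_i\bh_i^\top$. For $\pi_{i\ell}=1_{\{i=\ell\}}$, the displayed number is $\det\mathbf{R}$. By continuity, we can fix strictly positive $\pi_{i\ell}$ with $\det\mathbf{R}<0$.

Take $w_{ij\ell}=1/\pi_{i\ell}$ and $\kappa_i=\kappa$, and let $\bPi=\Diag(\bPi_i)$. Then $\bPi\bA=\mathbf{L}\otimes\bI+\kappa\Diag(\bPi_i\bh_i\bh_i^\top)$. In an orthonormal eigenbasis of $\mathbf{L}\otimes\bI$, factor $\kappa$ out of the $M$ rows that belong to its kernel. This gives
\[
\lim_{\kappa\to0}\kappa^{-M}\det(\bPi\bA)=\det(\mathbf{R}/N)\prod_{k=2}^N\lambda_k(\mathbf{L})^M<0,
\]
where $\lambda_k(\mathbf{L})$, $k\ge2$, are the positive eigenvalues of $\mathbf{L}$. Fix $\kappa>0$ with $\det\bA<0$.

For a regular density dilated by $s$, the derivative of the mean response at zero is $\int s^{-1}p(u/s)\,d\Psi(u)$. This is continuous and positive in $s$, and tends to zero as $s\to\infty$. Dilations thus realize all sufficiently small positive weights. Multiply $\bA$ by a small positive constant and apply Lemma~\ref{l:fail}.
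\end{proof}

\subsection{The tolerable mismatch}
\begin{theorem}[Tolerance]\label{th:tol}
Fix a nominal design.
\begin{enumerate}
\item[(a)] For every finite $\cH$ there is $c_*>0$ such that, on every network over $\cH$, estimator~\eqref{eq:alg} is reliable under every $\epsilon$-perturbation with $\epsilon\le c_*/|E|$.
\item[(b)] Let $\cH=\{(1,1,0)^\top,(1,2,0)^\top,(0,0,1)^\top\}$. There is $C_*$ such that, for every integer $n>C_*$, some path network over $\cH$ with $n$ links has a $(C_*/n)$-perturbation under which~\eqref{eq:alg} fails. The same densities cause failure for every $\beta$.
\end{enumerate}
\end{theorem}

Part (a) includes identical links. For regular densities, it thus raises the MSE exponent of~\cite[Theorem~3]{VJBK} to $\delta$. This is consistent with~\cite[Remark~7]{VJBK}, whose lower bound takes a supremum over all noise densities.

For part (b), we need the determinant for two agents with $M=2$. If $\bJ_1,\bJ_2$ are invertible $2\times2$ matrices and $\bT=\bJ_2\bJ_1^{-1}$, then
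\begin{equation}\label{eq:two}
\det\begin{bmatrix}\bJ_1+\kappa_1\bh_1\bh_1^\top&-\bJ_1\\-\bJ_2&\bJ_2+\kappa_2\bh_2\bh_2^\top\end{bmatrix}
=\kappa_1\kappa_2\det\bJ_1\,\det[\bh_1,\bh_2]\,\det[\bT\bh_1,\bh_2].
\end{equation}
To check this, factor out $\Diag(\bJ_1,\bJ_2)$ and put $\bu_i=\kappa_i\bJ_i^{-1}\bh_i$. The remaining determinant is
\[
\det\big((\bI+\bu_1\bh_1^\top)(\bI+\bu_2\bh_2^\top)-\bI\big)=\det[\bu_1,\bu_2]\det[\bh_1,\bh_2].
\]

\begin{proof}[Proof of Theorem~\ref{th:tol}]
(a) Let $\rho_1,\dots,\rho_m$ list the numbers $|\bh_i^\top\be_i|$ and $|e_{i\ell}-e_{j\ell}|$, $\{i,j\}\in E$. Here $m=N+M|E|\le(M+2)|E|$. The integrand in~\eqref{eq:sym} has a fixed sign, so $|\varphi_{ij\ell}-\varphi_{\rm c}|\le\epsilon|\varphi_{\rm c}|$. Pairing the two arcs of each link and using~\eqref{eq:sector} for the nominal design, we get
\[
\be^\top\br(\be)\le-c\sum_k\frac{\rho_k^2}{1+\rho_k}+C\epsilon\|\be\|_\infty\sum_k\frac{\rho_k}{1+\rho_k},
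\]
with constants that depend only on the design.

Let $S=\sum_k\rho_k$. Connectivity gives $\|\be_i-\be_j\|_1\le S$, and hence $|\bh_j^\top\be_i|\le(1+\|\bh_j\|_\infty)S$, for all $i,j$. The vectors $\bh_j$ include one of the finitely many bases contained in $\cH$. Thus $\|\be\|_\infty\le C_{\cH}S$, where $C_{\cH}$ depends only on $\cH$. By Chebyshev's sum inequality,
\[
S\sum_k\frac{\rho_k}{1+\rho_k}\le m\sum_k\frac{\rho_k^2}{1+\rho_k}.
\]
For $\epsilon\le c/(2CC_{\cH}m)$, it follows that $\be^\top\br(\be)\le-\frac c2\sum_k\rho_k^2/(1+\rho_k)$. Since $\max_k\rho_k$ is a norm of $\be$, the Euclidean norm satisfies~\eqref{eq:drift}.

(b) Label the path $0,\dots,n$. Put $(1,1,0)^\top$ at agent $0$, $(1,2,0)^\top$ at agent $n$, and $(0,0,1)^\top$ elsewhere. On coordinate 2, set $w_{m,m-1,2}=w_0(1+1/n)$ for $1\le m\le n$. Leave all other weights nominal. For $n>C_*:=\max\{1,1/\chi\}$, Lemma~\ref{l:real} realizes these weights by a $(C_*/n)$-perturbation that does not depend on $\beta$.

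Coordinate 3 decouples. Its block has positive diagonal and is irreducibly diagonally dominant, so it has positive determinant. On coordinates 1 and 2, Lemma~\ref{l:relay} reduces $\bA$ to the matrix in~\eqref{eq:two}, with $\det\bJ_1>0$ and $\bT=\Diag(1,(1+1/n)^n)$. Hence $\det\bA$ has the sign of $2-(1+1/n)^n$, which is negative for $n\ge2$. Take independent noises and apply Lemma~\ref{l:fail}.
\end{proof}

\subsection{Joint nonlinearities and random rotations}
One might try to avoid failure by processing the received vector jointly, for instance by clipping its norm. This does not work. For a bounded measurable $\bPsi:\R^2\to\R^2$ and a smooth noise density $p$ on $\R^2$ with integrable gradient, the Jacobian of the mean response at zero is $\bJ(p)=-\int\bPsi\,\nabla p^\top$.

\begin{theorem}[Joint nonlinearities]\label{th:joint}
Let $M=N=2$. Take a nominal design, and replace its link nonlinearity by any odd, bounded, measurable $\bPsi:\R^2\to\R^2$. Let $p(\bu)=p_{\rm c}(u_1)p_{\rm c}(u_2)$, and assume that $\bJ(p)$ is invertible. For every $\epsilon\in(0,1)$, there are linearly independent $\bh_1,\bh_2$ and an even density $\tilde p$ with $|\tilde p/p-1|\le\epsilon$ such that the following holds. If $n_1^t$, $n_2^t$, $\bxi_{12}^t\sim p$ and $\bxi_{21}^t\sim\tilde p$ are independent, the estimator fails for every $\beta$.
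\end{theorem}
\begin{proof}
We claim that $\bJ(\phi)$ is not a multiple of $\bJ(p)$ for some even $\phi\in C_c^\infty(\R^2)$. Suppose otherwise. For odd $\phi$, we have $\bJ(\phi)=0$, because $\bPsi$ is odd. Hence $\mathbf{F}=\bJ(p)^{-1}\bPsi$ satisfies, in the sense of distributions,
\[
\partial_2F_1=\partial_1F_2=0,\qquad\partial_1F_1=\partial_2F_2 .
\]
Differentiating shows that all second derivatives of $\mathbf{F}$ vanish. So $\mathbf{F}$ is affine almost everywhere. Being bounded, it is constant, and then $\bJ(p)=0$. This contradiction proves the claim.

For small $\eta\ne0$, the density $\tilde p=(p+\eta\phi)/(1+\eta\int\phi)$ is as close to $p$ as required, and $\bT=\bJ(\tilde p)\bJ(p)^{-1}$ is invertible and not scalar. Choose $\bh_1$ with $\Delta=\det[\bh_1,\bT\bh_1]\ne0$. Put $\bh_2=\bh_1+\sigma\bT\bh_1$, where $\sigma=\sign\det\bJ(p)$. Then $\det[\bh_1,\bh_2]=\sigma\Delta$ and $\det[\bT\bh_1,\bh_2]=-\Delta$. By~\eqref{eq:two},
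\[
\det\bA=-\kappa_0^2\beta^2\,|\det\bJ(p)|\,\Delta^2<0 .
\]
The mean field and $\bSig$ are smooth, since they are built from convolutions of bounded functions with $p_{\rm o}$, $p$ and $\tilde p$. If $\bv^\top\bPsi$ is constant almost everywhere, then $\bv^\top\bJ(p)=0$, so $\bv=\bzero$. Thus both link terms have nonsingular covariance, and $\bSig(\bzero)\succ0$. The proof of Lemma~\ref{l:fail} now applies.
\end{proof}

Processing at the transmitter, on the other hand, makes the mean response of every link isotropic.

\begin{theorem}[Rotated estimator]\label{th:rot}
Under Assumptions~\ref{a:net}--\ref{a:psi}, the rotated estimator~\eqref{eq:rot} is reliable for every $\beta$, with no further condition on the regression vectors.
\end{theorem}
\begin{proof}
Let $\boldsymbol{\varphi}_{ij}$ apply $\varphi_{ij\ell}$ to coordinate $\ell$. The mean of~\eqref{eq:rot} is $\mathbf{F}(\be_i-\be_j)$, where $\mathbf{F}(\bv)=\E[\bQ^\top\boldsymbol{\varphi}_{ij}(\bQ\bv)]$. Haar invariance gives $\mathbf{F}(\mathbf{O}\bv)=\mathbf{O}\mathbf{F}(\bv)$ for every orthogonal $\mathbf{O}$. Taking $\mathbf{O}=2\bv\bv^\top/\|\bv\|^2-\bI$ shows that $\mathbf{F}(\bv)=g\bv$ for a scalar $g$. With $\bu=\bQ\bv$, we have $g\|\bv\|^2=\E\sum_\ell u_\ell\varphi_{ij\ell}(u_\ell)$ and
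\[
\frac{\|\bv\|^2}{1+\|\bv\|}\le\sum_\ell\frac{u_\ell^2}{1+|u_\ell|}\le\frac{M\|\bv\|^2}{1+\|\bv\|}.
\]
By~\eqref{eq:sector}, $(1+\|\bv\|)g$ lies between two positive constants. With blocks $\by_i=\be_i$, every link is therefore a pair term and every sensor is a single term. Apply Lemmas~\ref{l:sorted} and~\ref{l:rel}.
\end{proof}

\section{Analytical examples}\label{s:ex}
In both examples, $N=M=2$, every nonlinearity is the sign function, and all scalar noises are independent. The nominal density $p$ is Student's with $3/2$ degrees of freedom, which has finite mean and infinite variance. Its mean response is $\varphi(u)=2\int_0^up$.

\medskip\noindent\textbf{Example 1: Less noise can destroy convergence.}
Let $\bh_1=(1,1)^\top$ and $\bh_2=(1,2)^\top$. Multiply the single noise $[\bxi_{21}^t]_2$ by $s>0$. For $s=1$, the estimator is reliable. In general, $\bT=\Diag(1,1/s)$ in~\eqref{eq:two}, so $\det\bA$ has the sign of $2-1/s$. Reducing this one noise by a factor greater than two therefore makes the estimator fail, whatever the gains. If $\bh_2$ is replaced by $(1,-1)^\top$, the set is balanced, and the estimator is reliable for every $s$.

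\medskip\noindent\textbf{Example 2: A wrong limit with identically distributed coordinates.}
The counterexamples above let the noise law vary across coordinates. Excluding this does not restore a.s.\ convergence. Fix $\beta$ and $\epsilon\in(0,1)$. Let both entries of $\bxi_{21}^t$ have density $p+\phi$, and keep all other noises nominal. Here $\phi\in C_c^\infty$ is even, vanishes on $[-1,1]$ and at $2$, and satisfies $\int\phi=0$, $\int_0^2\phi\ne0$ and $|\phi|\le\epsilon p$.

Let $\tilde\varphi$ be the corresponding mean response. Then $\tilde\varphi(1)=\varphi(1)$ and $\tilde\varphi(2)\ne\varphi(2)$, while the two derivatives agree at $1$ and at $2$. Take the linearly independent vectors
\[
\bh_1=\frac{\beta}{\varphi(1)}\big(\varphi(1),\varphi(2)\big)^\top,\qquad
\bh_2=\frac{\beta}{\varphi(1)}\big(\tilde\varphi(1),\tilde\varphi(2)\big)^\top .
\]
The equations $\bar\be_1-\bar\be_2=(1,2)^\top$, $\bh_1^\top\bar\be_1=-1$ and $\bh_2^\top\bar\be_2=1$ define a point $\bar\be\ne\bzero$ with $\br(\bar\be)=\bzero$. The negative Jacobian there has the form~\eqref{eq:A} with positive weights and $w_{12\ell}=w_{21\ell}$, so it is positive definite. Writing $\bv=\be-\bar\be$, we obtain $\bv^\top\br(\be)\le-c\|\bv\|^2$ on some ball $\|\bv\|\le\varrho$.

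We claim that $\be^t\to\bar\be$ with positive probability from every initial state. At each step, every pattern of the six signs has positive probability. The resulting directions form a symmetric set that spans $\R^4$. A suitable sequence of patterns therefore gives $\|\bv^{t+1}\|^2\le\|\bv^t\|^2-c\alpha_t\|\bv^t\|+C\alpha_t^2$, and hence $\liminf_t\|\bv^t\|=0$. So, with positive probability, the process
\[
X_t=\|\bv^t\|^2+C\sum_{k\ge t}\alpha_k^2
\]
is at most $\varrho^2/2$ at some time. From that time until it exits the ball, $X_t$ is a nonnegative supermartingale, so the exit probability is at most $1/2$. On the event of no exit, the Robbins--Siegmund theorem applied to the stopped process gives $\bv^t\to\bzero$.

\section{Conclusion}\label{s:concl}
A nonlinearity turns differences between link noises into differences between link gains. The componentwise consensus+innovations estimator withstands this on all connected observable networks exactly when its regression vectors form a balanced set. Otherwise, an arbitrarily small mismatch causes failure on some network. Shared random rotations remove the restriction. Two questions remain open: the corresponding classification when all coordinates of an arc have the same noise law, and the exact order of the tolerable mismatch for each unbalanced set.

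\section*{Appendix}
\subsection*{A. Results used from stochastic approximation}
Consider $\be^{t+1}=\be^t+\alpha_t(\br(\be^t)+\bga^t)$, with $\alpha_t$ as in Section~\ref{s:alg} and natural filtration $\mathcal{F}_t$. Assume that $\br$ is bounded and measurable, with $\br(\be)=-\bA\be+o(\|\be\|)$ near zero. Assume that $\bga^t$ is a bounded, conditionally centered, measurable function of $\be^t$ and an i.i.d.\ input.

\emph{Nonconvergence}~\cite[Theorem~1]{Pemantle}. Suppose that $\br$ is $C^2$ and that $-\bA$ has an eigenvalue with positive real part. Suppose also that $\E[(\bv^\top\bga^t)_+\mid\mathcal{F}_t]\ge c$ for all unit vectors $\bv$ whenever $\be^t$ is in a fixed neighborhood of zero. Then $\mathbb{P}(\be^t\to\bzero)=0$.

\emph{Asymptotic normality}~\cite{NH}; see also~\cite[Theorem~4]{VJBK}. Suppose there is a radially unbounded $C^2$ function with bounded Hessian that is zero at the origin and positive elsewhere. Suppose that its derivative along $\br$ has a negative supremum on every compact set avoiding the origin. If $\delta=1$, $\frac12\bI-a\bA$ is Hurwitz, and $\bSig$ is continuous at zero, then $\sqrt t\,\be^t$ converges in law to a centered Gaussian vector.

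\emph{Almost supermartingales}~\cite{RS}. Let $X_t,Y_t\ge0$ be adapted, with $\E[X_{t+1}\mid\mathcal{F}_t]\le(1+s_t)X_t+s_t-Y_t$ for a summable sequence $s_t\ge0$. Then, almost surely, $X_t$ converges and $\sum_tY_t<\infty$.

\subsection*{B. Proof of Lemma~\ref{l:rel}}
We use the standing assumptions of Appendix~A, the uniform continuity of $\br$, and the continuity of $\bSig$. These were noted for~\eqref{eq:alg} in Subsection~\ref{ss:setup}. They pass to the rotated estimator by conditioning on $\bQ^t$ and using dominated convergence.

\emph{The linearization is stable.} The gradient $\nabla V$ is homogeneous of degree zero. Applying~\eqref{eq:drift} at $\be/n$ and letting $n\to\infty$ gives $\langle\nabla V(\be),-\bA\be\rangle\le-cV(\be)$ almost everywhere. By Fubini's theorem, for almost every $\be$ this inequality holds at almost every time along $\exp(-s\bA)\be$. Hence $V(\exp(-s\bA)\be)\le e^{-cs}V(\be)$, first for almost every $\be$ and then for all $\be$ by continuity. So $-\bA$ is Hurwitz. The Lyapunov equation gives a positive definite quadratic form $P$ and $\varrho>0$ such that $\langle\nabla P,\br\rangle\le-cP$ on $\{V\le4\varrho\}$. Let $\tilde P\ge0$ be smooth, compactly supported, and equal to $P$ on a neighborhood of this set.

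\emph{A smooth Lyapunov function.} Let $W$ be the convolution of $V$ with a smooth density of small support. Its gradient and Hessian are bounded. By~\eqref{eq:drift} and the uniform continuity of $\br$, a small enough support gives $|W-V|\le\varrho$ everywhere and $\langle\nabla W,\br\rangle\le-c$ on $\{V\ge\varrho\}$. Put
\[
F(v)=e^v(v-2\varrho)_+^3,\qquad U=\Lambda F(W)+\tilde P .
\]
We have $F'\ge F$, and $F(W)$ vanishes on $\{V<\varrho\}$. Thus $\langle\nabla F(W),\br\rangle\le-cF(W)$ everywhere. On $\{V>4\varrho\}$, we have $F(W)\ge F(3\varrho)>0$, while $\tilde P$ and $\langle\nabla\tilde P,\br\rangle$ are bounded. For large $\Lambda$, it follows that
\[
\langle\nabla U,\br\rangle\le-c_1U,\qquad U(\be)\ge c\|\be\|^2,\qquad U(\bzero)=0,
\]
where $c_1>0$ does not depend on $a$ or $\delta$. Moreover, within any fixed distance of $\be$, the gradient and Hessian of $U$ are bounded by $C(1+U(\be))$.

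\emph{The three guarantees.} The increments are bounded, so Taylor's formula gives
\[
\E[U(\be^{t+1})\mid\mathcal{F}_t]\le(1-c_1\alpha_t+C\alpha_t^2)\,U(\be^t)+C\alpha_t^2 .
\]
By the Robbins--Siegmund theorem, $U(\be^t)$ converges and $\sum_t\alpha_tU(\be^t)<\infty$ a.s. Hence $\be^t\to\bzero$ a.s.

Let $u_t=\E U(\be^t)$. For large $t$, we have $u_{t+1}\le(1-c_1\alpha_t/2)u_t+C\alpha_t^2$. If $\delta<1$, or if $\delta=1$ and $a\ge4/c_1$, then eventually $\alpha_{t+1}\ge\alpha_t(1-c_1\alpha_t/4)$. Induction gives $u_t\le D\alpha_t$ for a sufficiently large $D\ge4C/c_1$. This is the MSE bound.

Finally, $\log(1+U)$ has bounded Hessian and meets the Lyapunov conditions of the asymptotic normality theorem. The matrix $\frac12\bI-a\bA$ is Hurwitz for large $a$, so that theorem gives the third guarantee. \qed

\end{document}
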